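# The Exact Rate in Local Asymptotic Normality for Mixed Fractional Brownian Motion under High-Frequency Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\sigma B^H+B$, with $\sigma>0$ and $3/4<H<1$, observed at $n$ equally spaced times with mesh $\Delta_n\to0$ and horizon $\mathcal T_n=n\Delta_n\to\infty$. On a fixed ball of local parameters, the Le Cam distance between the local experiment of Cai and Shang and its Gaussian limit has exact order $\mathcal T_n^{-1/2}+\Delta_n^{4H-3}\log^2(1/\Delta_n)$. Hence the best order over all such meshes is $(n^{-(4H-3)}\log^2n)^{1/(8H-5)}$. Changing the information matrix can remove the second term but not the first. We also find the leading term, with its constant, of the error in Whittle's formula for the Fisher information. For $\Delta_n=n^{-\alpha}$, this shows that the trace estimate used by Cai and Shang holds if and only if $\alpha\le1/(4H-2)$, although their LAN expansion holds for all $\alpha\in(0,1)$. The main tool is a non-asymptotic second-order trace formula for triangular arrays of Toeplitz matrices.

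## 1. Introduction

Let
$$Y_t=\sigma B^H_t+B_t,\qquad t\ge0,$$
where $B^H$ is a standard fractional Brownian motion and $B$ is a Brownian motion independent of it. The parameter is $\theta=(\sigma,H)$. The data are the increments $X_n=(Y_{i\Delta_n}-Y_{(i-1)\Delta_n})_{1\le i\le n}$, and we assume throughout that
$$\Delta_n\to0,\qquad \mathcal T_n:=n\Delta_n\to\infty.\tag{1}$$
For $H>3/4$ and $\Delta_n=n^{-\alpha}$, Cai and Shang [3, Theorem 2] state local asymptotic normality (LAN) at rate $\sqrt{\mathcal T_n}$, with a limit that does not depend on $\alpha$. We determine how accurate this approximation is and how accurate a choice of mesh can make it. Accuracy is measured as follows; see [12].

**Definition 1.** For experiments $\mathcal E=(P_h)$ and $\mathcal F=(Q_h)$ with the same parameter set, the deficiency of $\mathcal E$ with respect to $\mathcal F$ is $\inf_\Pi\sup_h\|\Pi P_h-Q_h\|_{\rm TV}$, where $\Pi$ runs over Markov kernels. The *Le Cam distance* $d_{\rm LC}(\mathcal E,\mathcal F)$ is the larger of the two deficiencies.

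A lower bound on $d_{\rm LC}$ concerns the experiments themselves. It cannot be avoided by choosing a better central sequence.

Chigansky and Kleptsyna [6] proved LAN for $H>3/4$ under continuous observation. Discrete observation is treated in [2] for $H<3/4$ and in [4] for $H=3/4$. Chong and Mies [7] study likelihood asymptotics for general stationary Gaussian arrays. To our knowledge, these works contain neither a lower bound on the distance to the limit nor a second-order term for the information.

Both questions lead to traces of products of Toeplitz matrices and their inverses. For fixed long-memory symbols the first-order limit is due to Dahlhaus [8]. Takabatake [16] gives error bounds, with a loss $n^\varepsilon$, for products without inverses. Rambour and Seghier [14] give second-order terms for traces with one inverse. For determinants there are uniform Fisher–Hartwig estimates by Fahs [9], and estimates beyond that class by Bradinoff and Duits [1]. Here we need traces with two inverses and an $n$-dependent symbol, and in one case an error that tends to zero.

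The difficulty is that three frequency scales contribute. The limiting information comes from frequencies of order $\Delta_n$. Sampling destroys information at frequencies of order $1$. The finite horizon acts at frequency $1/n$. Our trace formula (Proposition 1) separates these effects, because its error is governed by the variation of the test functions near frequency $1/n$.

Section 2 states the results, and Section 3 proves the trace formula. Section 4 expands the Fisher information, and Section 5 bounds the Le Cam distance. The Appendix contains two explicit computations.

## 2. Main Results

Let $m(d\lambda)=d\lambda/2\pi$ on $[-\pi,\pi]$, and extend functions on this interval periodically. Write $\hat\xi_k=\int\xi e^{-ik\lambda}dm$ and $T_n(\xi)=(\hat\xi_{j-k})_{1\le j,k\le n}$. Put
$$p=2H-1,\qquad\gamma_n=\sigma^2\Delta_n^p,\qquad L_n=\log(1/\Delta_n).$$
With respect to $m$, fractional Gaussian noise has spectral density
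$$f_H(\lambda)=\sum_{j\in\mathbb Z}\frac{4\sin^2(\lambda/2)}{(\lambda+2\pi j)^2}\,f_H^0(\lambda+2\pi j),\qquad f_H^0(\lambda)=c_H|\lambda|^{-p},\tag{2}$$
where $c_H=\Gamma(2H+1)\sin(\pi H)$. (The value of $c_H$ printed in [3] has an extra factor $1/2\pi$. We use the value that matches this Fourier convention, as in [4].) Set $C_H=\partial_H\log c_H$. Then
$$X_n\sim\mathcal N\big(0,\Delta_nT_n(a_n)\big),\qquad a_n=1+\gamma_nf_H.$$

### 2.1. Exact score and information

For a positive symbol $a$, define
$$\Psi_a(\xi)=T_n(a)^{-1/2}\,T_n(a\xi)\,T_n(a)^{-1/2}.$$
We write $\Psi=\Psi_{a_n}$ and
$$u_n=\frac{\gamma_nf_H}{a_n},\qquad b_n=\partial_H\log(\gamma_nf_H),\qquad w_n=u_nb_n,\qquad g_n=\nabla_\theta\log a_n=\binom{2u_n/\sigma}{w_n}.$$
The vector $Z_n=(\Delta_nT_n(a_n))^{-1/2}X_n$ is standard normal. The score has components $\frac12\big(Z_n^\top\Psi(g_{n,i})Z_n-\operatorname{tr}\Psi(g_{n,i})\big)$. The Fisher information and its Whittle approximation are therefore
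$$\mathcal I_n=\Big(\tfrac12\operatorname{tr}\big(\Psi(g_{n,i})\Psi(g_{n,j})\big)\Big)_{i,j},\qquad \mathcal W_n=\frac n2\int g_ng_n^\top\,dm.$$
For $H>3/4$, define the positive definite matrix
$$I=\frac1{4\pi}\int_{\mathbb R}\Big(\frac{\sigma^2c_H}{\sigma^2c_H+|x|^p}\Big)^2\binom{2/\sigma}{C_H-2\log|x|}\binom{2/\sigma}{C_H-2\log|x|}^{\!\top}dx.$$
In this notation, the orthogonalizing matrix and the limiting information of [3] are
$$M_n=\begin{pmatrix}1&0\\-\mathcal I_{n,12}/\mathcal I_{n,11}&1\end{pmatrix},\qquad I^\perp=\operatorname{diag}\big(I_{11},\,I_{22}-I_{12}^2/I_{11}\big).$$
We also put $I_n^\perp=\mathcal T_n^{-1}M_n\mathcal I_nM_n^\top$.

### 2.2. The theorems

Fix $R>0$. For a positive definite $2\times2$ matrix $\Sigma$, consider the experiments
$$\mathcal E_n=\big(\mathbb P^n_{\theta+\mathcal T_n^{-1/2}M_n^\top h}:|h|\le R\big),\qquad\mathcal G(\Sigma)=\big(\mathcal N(\Sigma h,\Sigma):|h|\le R\big).$$
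The symbol $\asymp$ denotes two-sided bounds for all large $n$, with positive constants depending only on $\theta$ and $R$.

**Theorem 1.** *Fix $\sigma>0$, $3/4<H<1$ and $R>0$, and assume (1).*

*(i) The distance to the LAN limit satisfies*
$$d_{\rm LC}\big(\mathcal E_n,\mathcal G(I^\perp)\big)\asymp\mathcal T_n^{-1/2}+\Delta_n^{4H-3}L_n^2.$$

*(ii) The distance to the nearest Gaussian shift satisfies*
$$\inf_\Sigma d_{\rm LC}\big(\mathcal E_n,\mathcal G(\Sigma)\big)\asymp d_{\rm LC}\big(\mathcal E_n,\mathcal G(I_n^\perp)\big)\asymp\mathcal T_n^{-1/2}.$$

*(iii) There is $c>0$ such that, for every mesh satisfying (1) and all large $n$,*
$$d_{\rm LC}\big(\mathcal E_n,\mathcal G(I^\perp)\big)\ge c\,\big(n^{-(4H-3)}\log^2n\big)^{1/(8H-5)}.$$
*This order is attained by $\Delta_n=(n\log^4n)^{-1/(8H-5)}$.*

The exponent $(4H-3)/(8H-5)$ is always below $1/3$. At $H=0.8$, the value simulated in [3], the best order is $n^{-1/7}(\log n)^{10/7}$.

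For $H>3/4$, let
$$\kappa_H=\int_{\mathbb R}\big(f_H^0(\lambda)^2-f_H(\lambda)^2\mathbf 1_{|\lambda|\le\pi}\big)\,d\lambda.$$
This constant is finite and positive (Appendix B).

**Theorem 2.** *Fix $\sigma>0$ and $1/2<H<1$, and assume (1). Then*
$$\mathcal I_n-\mathcal W_n=\begin{pmatrix}\frac{p}{2\sigma^2}+o(1)&\frac p\sigma\log\mathcal T_n+O(1)\\[1mm] \frac p\sigma\log\mathcal T_n+O(1)&p\log^2\mathcal T_n+O(\log\mathcal T_n)\end{pmatrix}.\tag{3}$$
*If $H>3/4$, then also, entry by entry,*
$$\mathcal T_nI-\mathcal W_n\sim\frac{\kappa_H}\pi\,\mathcal T_n\Delta_n^{4H-3}\begin{pmatrix}\sigma^2&-\sigma^3L_n\\-\sigma^3L_n&\sigma^4L_n^2\end{pmatrix}.\tag{4}$$

Write $\dot f_H=\partial_Hf_H$. For $b,c\in\{f_H,\dot f_H\}$, Proposition 2 of [3] concerns the remainder
$$R_n(b,c)=\operatorname{tr}\big(T_n(b)T_n(a_n)^{-1}T_n(c)T_n(a_n)^{-1}\big)-n\int\frac{bc}{a_n^2}\,dm.$$
It asserts that $R_n(b,c)=O(n\log^kn)$, where $k$ is the number of arguments equal to $\dot f_H$. The true size is as follows.

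**Corollary 1.** *Let $\sigma>0$, $1/2<H<1$ and $\Delta_n=n^{-\alpha}$ with $0<\alpha<1$. Then*
$$R_n(b,c)\sim\frac{p\,\vartheta_k}{\sigma^4}\,n^{\alpha(4H-2)}\log^kn,\qquad\vartheta_0=\tfrac14,\quad\vartheta_1=1-\tfrac\alpha2,\quad\vartheta_2=2-\alpha^2.$$
*In each case, $R_n(b,c)=O(n\log^kn)$ if and only if $\alpha\le1/(4H-2)$.*

So for every $H>3/4$ that estimate fails on a nonempty interval of exponents $\alpha$. The LAN expansion is nevertheless correct, and Section 5 proves it under (1) alone.

## 3. Preliminaries: A Trace Formula for Triangular Arrays

### 3.1. The class of symbols

In this section $K\ge1$ and $p\in[0,1)$ are fixed, $\delta=(1-p)/8$, and all constants depend only on $K$ and $p$. Symbols and test functions are real, even and locally Lipschitz on $(0,\pi]$.

Let $\mathcal A_n$ be the class of symbols $a$ that are positive on $(0,\pi]$ and satisfy
$$|x(\log a)'(x)|\le K\quad\text{a.e. on }(0,\pi],\qquad a(x)\le K(nx)^{-p}a(1/n)\quad\text{on }(0,1/n].$$
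If $a\in\mathcal A_n$, then $a^t\in\mathcal A_n$ for $0\le t\le1$.

For $|x|\le\pi$, put
$$x^\flat=\max\{|x|,1/n\},\qquad\omega(x)=\max\{n|x|,(n|x|)^{-1}\},\qquad\rho(x)=\max\{1,(n|x|)^{-p}\}.$$
The function $\xi^\flat(x)=\xi(x^\flat)$ is $\xi$ frozen below frequency $1/n$. Define
$$[\xi]_n=\operatorname*{ess\,sup}_{0<x\le\pi}\frac{|x\xi'(x)|}{\omega(x)^\delta},\qquad\langle\xi,\eta\rangle_n=\sum_{k\in\mathbb Z}|k|\,\widehat{\xi^\flat}_k\,\widehat{\eta^\flat}_k.$$
The pairing is that of the strong Szegő theorem, applied to the frozen functions.

**Proposition 1.** *Let $n\ge1$ and $a\in\mathcal A_n$, and suppose that $[\xi]_n$, $[\eta]_n$ and $[\xi\eta]_n$ are finite. Then*
$$\Big|\operatorname{tr}\big(\Psi_a(\xi)\Psi_a(\eta)\big)-n\int\xi\eta\,dm-\langle\log a,\xi\eta\rangle_n+\langle\xi,\eta\rangle_n\Big|\le C\big([\xi\eta]_n+[\xi]_n[\eta]_n\big).$$

The proof occupies the rest of the section. Fix $a\in\mathcal A_n$ and write $\phi=\log a$. The periodic function $x\mapsto x^\flat$ is $1$-Lipschitz, so for $|y|\le\pi$,
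$$\Big|\log\frac{a^\flat(x)}{a^\flat(x-y)}\Big|\le K\Big|\log\frac{x^\flat}{(x-y)^\flat}\Big|\le K\log(1+n|y|).\tag{5}$$
The definition of $\mathcal A_n$ also gives
$$\min\{1,n|x|\}^K\le a(x)/a^\flat(x)\le K\rho(x).\tag{6}$$

### 3.2. Orthogonal polynomials

We use two classical facts; see [15, Chapters 1 and 2]. Let $\Phi_j$ be the orthonormal polynomials of $a\,dm$ on the unit circle, with positive leading coefficients. Let $\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)}$. The first fact is the extremal property
$$\Phi_n^*(0)^{-2}=\min\Big\{\int|Q|^2a\,dm:\ \deg Q\le n,\ Q(0)=1\Big\}.\tag{7}$$
The second is the Christoffel–Darboux formula
$$(1-z\bar\zeta)\sum_{j<n}\Phi_j(z)\overline{\Phi_j(\zeta)}=\Phi_n^*(z)\overline{\Phi_n^*(\zeta)}-\Phi_n(z)\overline{\Phi_n(\zeta)}.$$

Set
$$\mathsf k(x,y)=\sqrt{a(x)a(y)}\sum_{j<n}\Phi_j(e^{ix})\overline{\Phi_j(e^{iy})},\qquad G=a\,\Phi_n\overline{\Phi_n^*}.$$
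Since $|\Phi_n|=|\Phi_n^*|$ on the circle, the Christoffel–Darboux formula gives
$$|e^{ix}-e^{iy}|^2\,|\mathsf k(x,y)|^2=2|G(x)||G(y)|-2\operatorname{Re}\big(G(x)\overline{G(y)}\big).\tag{8}$$

The kernel $\mathsf k$ is that of the orthogonal projection of $L^2(m)$ onto $\{\sqrt a\,Q:\deg Q<n\}$. In a suitable orthonormal basis, $\Psi_a(\xi)$ is the compression to this space of multiplication by $\xi$. Hence $\operatorname{tr}\Psi_a(\xi)=\int\xi(x)\mathsf k(x,x)\,dm$, and
$$\begin{aligned}V_a(\xi,\eta)&:=\operatorname{tr}\Psi_a(\xi\eta)-\operatorname{tr}\big(\Psi_a(\xi)\Psi_a(\eta)\big)\\&=\frac12\iint(\xi(x)-\xi(y))(\eta(x)-\eta(y))\,|\mathsf k(x,y)|^2\,dm\,dm.\end{aligned}\tag{9}$$

Let $\tilde\phi$ be the conjugate function of $\phi$. The outer function with boundary values $e^{(\phi+i\tilde\phi)/2}$ has squared modulus $a$. Put
$$F=e^{(\phi+i\tilde\phi)/2}\,\Phi_n^*,\qquad\Theta(x)=e^{i(nx+\tilde\phi(x))}.$$
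Then $F$ belongs to the Hardy space $H^2$, $\|F\|_2=1$, and $G=\Theta\overline F^{\,2}$.

The next lemma is a uniform version of the classical $O(1/n)$ bound on the excess prediction error for spectra with power singularities [10].

**Lemma 1.** $\|F-1\|_2^2\le C/n$.

*Proof.* Take a generalized Jackson kernel, that is, a normalized power of a Fejér kernel. It can be chosen as a trigonometric polynomial $J\ge0$ of degree at most $n$ with
$$\int J\,dm=1,\qquad J(y)\le Cn(1+n|y|)^{-K-3}\quad(|y|\le\pi).$$
Let $t=J*(1/a^\flat)$. Treating $|y|\le x^\flat/2$ and $|y|>x^\flat/2$ separately in (5), we get
$$\Big|\frac{a^\flat(x)}{a^\flat(x-y)}-1\Big|\le C\frac{|y|}{x^\flat}(1+n|y|)^K.$$
Integration against $J$ gives $|a^\flat t-1|\le C/(nx^\flat)$. Jensen's inequality and (5) give $a^\flat t\ge c>0$.

It follows that $at-1-\log(at)\le C(nx)^{-2}$ for $|x|>1/n$. For $|x|\le1/n$, (6) bounds the same function by $C\rho(x)+K\log(1/(n|x|))$. Therefore
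$$\int\big(at-1-\log(at)\big)\,dm\le C/n.$$

By the Fejér–Riesz theorem, $t=|Q|^2$ for a polynomial $Q$ of degree at most $n$ with no zeros in the open disc. Thus $|Q(0)|^2=\exp\int\log t\,dm$. By (7) and the inequality $s\le e^{s-1}$,
$$\Big(\int F\,dm\Big)^2=\Phi_n^*(0)^2e^{\int\phi\,dm}\ge\frac{\exp\int\log(at)\,dm}{\int at\,dm}\ge e^{-C/n}.$$
Finally, $\int F\,dm>0$ and $\|F-1\|_2^2=2-2\int F\,dm$. ∎

**Lemma 2.** *We have $|G(x)|\le C\rho(x)$ and $\mathsf k(x,x)\le Cn\rho(x)$. Consequently, for real $k\ge1$,*
$$\operatorname{tr}|\Psi_a(\xi)|^k\le Cn\int|\xi|^k\rho\,dm.\tag{10}$$

*Proof.* Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,1]$. Convolution with $\sum_j\chi(j/n)e^{ijy}$ reproduces every polynomial $Q$ of degree at most $n$. By Poisson summation, this kernel is bounded by $Cn(1+n|y|)^{-K-2}$ on $[-\pi,\pi]$. Cauchy–Schwarz and (5) give
$$\begin{aligned}S:=\sup a^\flat|Q|^2&\le C\sup_x\int\frac{n\,(a^\flat|Q|^2)(x-y)}{(1+n|y|)^2}\,m(dy)\\&\le C_1n\sup_x\int_{|y-x|\le1/n}a^\flat|Q|^2\,dm.\end{aligned}$$
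Let $0<\epsilon<1$. The arc of radius $\epsilon/n$ around the origin contributes at most $C_1\epsilon S$ to the last expression. Outside this arc, $a^\flat\le\epsilon^{-K}a$ by (6). Choosing $\epsilon$ with $C_1\epsilon\le1/2$, we obtain
$$\sup a^\flat|Q|^2\le Cn\sup_x\int_{|y-x|\le1/n}a|Q|^2\,dm.$$

For $Q=\Phi_n^*$ we have $a|Q|^2=|F|^2=|G|$, and the right side is bounded by Lemma 1. For any $Q$ with $\int a|Q|^2dm=1$, the right side is at most $Cn$. Moreover, $\mathsf k(x,x)$ is the supremum of $a(x)|Q(e^{ix})|^2$ over such $Q$ of degree less than $n$. Both pointwise bounds now follow from (6).

If $(e_j)$ is an orthonormal eigenbasis of the compression, its eigenvalues are $\int\xi|e_j|^2dm$, and $\sum_j|e_j(x)|^2=\mathsf k(x,x)$. Jensen's inequality gives (10). ∎

### 3.3. The covariance form

**Lemma 3.** *If $[\xi]_n$ and $[\eta]_n$ are finite, then $|V_a(\xi,\eta)-\langle\xi,\eta\rangle_n|\le C[\xi]_n[\eta]_n$.*

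*Proof.* Both forms are bilinear and unchanged when constants are added to their arguments. So assume $[\xi]_n=[\eta]_n=1$ and $\xi(1/n)=\eta(1/n)=0$. Then $|\xi|,|\eta|\le C\omega^\delta$.

*Step 1: freezing.* The function $\xi_0=\xi-\xi^\flat$ is supported in $|x|\le1/n$. For such $x$,
$$|\mathsf k(x,y)|^2\le C\rho(x)\rho(y)\min\{n^2,y^{-2}\}.$$
This follows from Lemma 2, using $|\mathsf k(x,y)|^2\le\mathsf k(x,x)\mathsf k(y,y)$ when $|y|\le2/n$ and (8) otherwise. Since $p+2\delta<1$,
$$|V_a(\xi_0,\eta)|\le Cn\int_{|x|\le1/n}\omega^{2\delta}\rho\,dm+C\int_{|x|\le1/n}\omega^\delta\rho\,dm\int\omega^\delta\rho\min\{n^2,y^{-2}\}\,dm\le C.$$
The same bound holds for $V_a(\xi^\flat,\eta-\eta^\flat)$. Thus $V_a(\xi,\eta)=V_a(\xi^\flat,\eta^\flat)+O(1)$.

*Step 2: difference quotients.* Write $d=|e^{ix}-e^{iy}|$, $r=\max\{x^\flat,y^\flat\}$ and
$$W(x,y)=d^{-2}\big(\xi^\flat(x)-\xi^\flat(y)\big)\big(\eta^\flat(x)-\eta^\flat(y)\big).$$
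By (A.1), $\langle\xi,\eta\rangle_n=\iint W\,dm\,dm$. By (8) and (9),
$$V_a(\xi^\flat,\eta^\flat)=\iint W(x,y)\Big(|G(x)||G(y)|-\operatorname{Re}\big(G(x)\overline{G(y)}\big)\Big)dm\,dm.\tag{11}$$

We have $|(\xi^\flat)'(x)|\le(nx^\flat)^\delta/x^\flat$ and
$$|\xi^\flat(x)-\xi^\flat(y)|\le\delta^{-1}\big|(nx^\flat)^\delta-(ny^\flat)^\delta\big|\le Cd\,(nr)^\delta/r,$$
and likewise for $\eta$. Hence
$$|W|\le C\frac{(nr)^{2\delta}}{r^2},\qquad|\partial_xW|\le C\frac{(nr)^{2\delta}}{r\,x^\flat d}.$$
Let $\tau=\pi/n$. A shift of $x$ by at most $\tau$ changes $x^\flat$ and $r$ by bounded factors. Using the first bound when $d<2\tau$ and the second when $d\ge2\tau$, we obtain
$$|W(x+\tau,y)-W(x,y)|\le C\frac{(nr)^{2\delta}}{r\,x^\flat}\min\Big\{1,\frac1{nd}\Big\}.\tag{12}$$

Partition the square into the sets $E_j=\{2^j\le nr<2^{j+1}\}$, $j\ge0$. Then $E_j\subset B_j\times B_j$, where $B_j=\{x\in[-\pi,\pi]:|x|\le2^{j+1}/n\}$. On $E_j$ we have $|W|\le Cn^22^{j(2\delta-2)}$.

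*Step 3: replacing $G$ by $\Theta$.* Lemma 1 and Cauchy–Schwarz give
$$\int_{B_j}|G-\Theta|\,dm=\int_{B_j}|F^2-1|\,dm\le C\frac{2^{j/2}}n,\qquad\int_{B_j}|G|\,dm\le C\frac{2^j}n.$$
So replacing $G$ by $\Theta$ in (11) changes the integral over $E_j$ by at most $C2^{j(2\delta-1/2)}$. This is summable because $\delta\le1/8$. As $|\Theta|=1$, it remains to bound
$$\Omega=\iint W(x,y)\,\Theta(x)\overline{\Theta(y)}\,dm\,dm.$$

*Step 4: oscillation.* Shift $x$ by $\tau$ in $\Omega$ and add the two expressions. This gives
$$2|\Omega|\le\iint|W(x,y)|\,|\Theta(x+\tau)+\Theta(x)|\,dm\,dm+\iint|W(x+\tau,y)-W(x,y)|\,dm\,dm.$$
Conjugation is a contraction of $L^2$ that commutes with shifts, and $e^{in\tau}=-1$. Therefore
$$\|\Theta(\cdot+\tau)+\Theta\|_2\le\|\phi(\cdot+\tau)-\phi\|_2\le2\|\phi-\phi^\flat\|_2+\tau\|(\phi^\flat)'\|_2\le Cn^{-1/2}.$$
As in Step 3, the first integral is at most $C\sum_j2^{j(2\delta-1/2)}$.

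For the second integral, use (12) together with
$$\int_{B_j}\frac{dx}{x^\flat}\le C(j+1),\qquad\sup_x\int_{B_j}\min\Big\{1,\frac1{nd}\Big\}dy\le C\frac{j+1}n.$$
The resulting bound is $C\sum_j(j+1)^22^{j(2\delta-1)}<\infty$. ∎

*Proof of Proposition 1.* We differentiate along an exponential tilt, as in Coulomb gas proofs of the strong Szegő theorem [11]. Differentiating the inverse matrix and the matrix entries gives
$$\frac d{dt}\operatorname{tr}\big(T_n(a^t)^{-1}T_n(a^t\xi\eta)\big)=V_{a^t}(\phi,\xi\eta).$$
Differentiation under the integral is justified by (6) and $p+\delta<1$. Since $a^t\in\mathcal A_n$ and $[\phi]_n\le K$, Lemma 3 applies uniformly in $t\in[0,1]$. Integration in $t$ yields
$$\operatorname{tr}\Psi_a(\xi\eta)=n\int\xi\eta\,dm+\langle\phi,\xi\eta\rangle_n+O([\xi\eta]_n).$$
Subtract $V_a(\xi,\eta)$ and apply Lemma 3 once more. ∎

## 4. Expansion of the Information: Proof of Theorem 2

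From now on, we omit the index $n$ from $a,u,b,w,g,\gamma,\Delta,\mathcal T,L$. We write $\phi=\log a$ and $\ell(\lambda)=\log(\Delta/|\lambda|)$. Constants may depend on $\theta$, and $n$ is large.

### 4.1. The symbols of the model

By (2), $f_H=f_H^0e^{r_H}$ on $[-\pi,\pi]$, where
$$r_H(\lambda)=2\log\frac{\sin(\lambda/2)}{\lambda/2}+\log\Big(1+|\lambda|^{2+p}\sum_{j\ne0}|\lambda+2\pi j|^{-2-p}\Big).$$
For $k=0,1,2$, locally uniformly in $H\in(1/2,1)$,
$$|\partial_H^kr_H|+|\lambda\,\partial_\lambda\partial_H^kr_H|\le C\lambda^2.\tag{13}$$
Moreover,
$$\log(\gamma f_H)=\log(\sigma^2c_H)+p\ell+r_H,\qquad b=C_H+2\ell+\partial_Hr_H.\tag{14}$$
In particular, $u\asymp\min\{1,e^{p\ell}\}$ and $1-u\asymp\min\{1,e^{-p\ell}\}$.

**Lemma 4.** *The symbol $a$ belongs to $\mathcal A_n$, with $K$ independent of $n$. Furthermore,*
$$[u]_n+[u^2]_n=o(1),\qquad[w]_n+[uw]_n=O(1),\qquad[w^2]_n=O(\log\mathcal T).$$

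*Proof.* We have $\lambda\phi'=u(-p+\lambda r_H')$ and $a(\lambda)/a(1/n)\le\max\{1,f_H(\lambda)/f_H(1/n)\}$. This proves the first claim.

Let $\delta'=\min\{p,\delta\}$. For $\lambda>0$,
$$|\lambda u'|\le Cu(1-u)\le Ce^{-p|\ell|}\le C(n\lambda/\mathcal T)^{\delta'}.$$
Thus $[u]_n+[u^2]_n\le C\mathcal T^{-\delta'}$. Since $|b|\le C(1+|\ell|)$ and $|\lambda b'|\le C$, the functions $\lambda w'$ and $\lambda(uw)'$ are uniformly bounded. Finally, $|w|\le C(1+\max\{\ell,0\})\le C\omega^\delta\log\mathcal T$, which gives the bound on $[w^2]_n$. ∎

### 4.2. The effect of the finite horizon

Define the bilinear form $\mathcal R(\xi,\eta)=\operatorname{tr}(\Psi(\xi)\Psi(\eta))-n\int\xi\eta\,dm$.

**Lemma 5.** *For $1/2<H<1$,*
$$\mathcal R(u,u)=\frac p4+o(1),\qquad\mathcal R(u,w)=p\log\mathcal T+O(1),\qquad\mathcal R(w,w)=2p\log^2\mathcal T+O(\log\mathcal T).$$

*Proof.* By Proposition 1 and Lemma 4, it suffices to prove these expansions for $\langle\phi,\xi\eta\rangle_n-\langle\xi,\eta\rangle_n$.

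Use the variable $s=\log\big(\Delta/(2\tan(\lambda/2))\big)$, and write $\partial=\partial_s=-\sin\lambda\,\partial_\lambda$. The point $\lambda=1/n$ corresponds to $s_n=\log\mathcal T+o(1)$. By (A.2),
$$\langle\xi,\eta\rangle_n=\mathcal B(\partial\xi,\partial\eta),\qquad\mathcal B(v_1,v_2):=\frac12\iint_{s,t<s_n}\beta(s-t)v_1(s)v_2(t)\,ds\,dt.$$
Here $\beta$ is an even probability density with exponential tails. Let $\mathbf 1_+$ be the indicator of $(0,\infty)$. With norms taken on $(-\infty,s_n)$,
$$\begin{gathered}|\mathcal B(v_1,v_2)|\le\|v_1\|_1\|v_2\|_\infty,\\ \mathcal B(\mathbf 1_+,\mathbf 1_+)=\frac{s_n}2+O(1),\qquad\mathcal B(\mathbf 1_+,s\mathbf 1_+)=\frac{s_n^2}4+O(s_n).\end{gathered}\tag{15}$$

From (14),
$$\partial\phi=u\frac{\sin\lambda}\lambda(p-\lambda r_H'),\qquad\partial u=(1-u)\,\partial\phi,\qquad\partial b=\frac{\sin\lambda}\lambda(2-\lambda\,\partial_Hr_H').$$
For $s\ge0$ we have $\lambda\le\Delta e^{-s}$, $\ell=s+O(\lambda^2)$ and $1-u\le Ce^{-ps}$. For $s\le0$ we have $|b|\le C(1+|s|)$ and
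$$u\frac{\sin\lambda}\lambda\le C\Big(\frac\Delta\lambda\Big)^p\cos\frac\lambda2\le Ce^{ps}.$$
Put $\epsilon(s)=e^{-p|s|/2}$. These bounds give, uniformly in $n$ and $s$,
$$\begin{aligned}\partial\phi&=p\mathbf 1_++O(\epsilon),&\quad\partial u,\ \partial(u^2)&=O(\epsilon),\\ \partial w,\ \partial(uw)&=2\cdot\mathbf 1_++O(\epsilon),&\quad\partial(w^2)&=(8s+4C_H)\mathbf 1_++O(\epsilon).\end{aligned}$$
By (15),
$$\langle\phi,uw\rangle_n=ps_n+O(1),\qquad\langle u,w\rangle_n=O(1),$$
$$\langle\phi,w^2\rangle_n=2ps_n^2+O(s_n),\qquad\langle w,w\rangle_n=O(s_n).$$
This proves the second and third expansions.

For the first, let $U(s)=\sigma^2c_He^{ps}/(1+\sigma^2c_He^{ps})$. At fixed $s$ we have $u\to U$, $\partial\phi\to pU$ and $\partial u\to U'=pU(1-U)$. By dominated convergence,
$$\langle\phi,u^2\rangle_n-\langle u,u\rangle_n\to\frac12\int(\beta*U)\,p(U^2)'\,ds-\frac12\int(\beta*U')\,U'\,ds.$$
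Now $p(U^2)'=pU'-U''$. After an integration by parts, the term containing $U''$ cancels the second integral. The limit is therefore $\frac p2\int(\beta*U)U'\,ds$.

Let $s_0$ satisfy $U(s_0)=1/2$. About $s_0$, the function $\beta*U-1/2$ is odd and $U'$ is even. Since $\int U'=1$, the limit equals $p/4$. ∎

**Remark 1.** The constant $p/4$ agrees with the phase shift in the eigenvalue asymptotics of continuous-time fractional noise on an interval [5]. That result is not used here.

### 4.3. The effect of sampling

*Proof of Theorem 2.* The entries of $\mathcal I_n-\mathcal W_n$ are $2\sigma^{-2}\mathcal R(u,u)$, $\sigma^{-1}\mathcal R(u,w)$ and $\frac12\mathcal R(w,w)$. So (3) follows from Lemma 5.

Now let $H>3/4$. Define $u_0,b_0,g_0$ on $\mathbb R$ as $u,b,g$ were defined, with $f_H^0$ in place of $f_H$. The substitution $\lambda=\Delta x$ gives
$$\mathcal TI=\frac n{4\pi}\int_{\mathbb R}g_0g_0^\top\,d\lambda.$$
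For $k=0,1,2$ and $\lambda\ne0$,
$$\frac{u_0^2b_0^k-u^2b^k\mathbf 1_{|\lambda|\le\pi}}{\gamma^2(-2L)^k}\longrightarrow(f_H^0)^2-f_H^2\mathbf 1_{|\lambda|\le\pi}.$$
On $[-\pi,\pi]$, (13) gives $|u/u_0-1|+|b-b_0|\le C\lambda^2$. Also $u_0\le\gamma f_H^0$ on $\mathbb R$. The left side is therefore bounded in absolute value by
$$C\min\{1,\lambda^2\}\,|\lambda|^{-2p}\,(1+|\log|\lambda||)^2,$$
which is integrable because $1<2p<2$. Dominated convergence and $n\gamma^2=\sigma^4\mathcal T\Delta^{4H-3}$ give (4). ∎

*Proof of Corollary 1.* We have $\gamma f_H=au$ and $\gamma\dot f_H=a(w+2Lu)$. For $k=0,1,2$, the quantity $\gamma^2R_n(b,c)$ thus equals, respectively,
$$\mathcal R(u,u),\qquad\mathcal R(u,w)+2L\mathcal R(u,u),\qquad\mathcal R(w,w)+4L\mathcal R(u,w)+4L^2\mathcal R(u,u).$$
Apply Lemma 5 with $L=\alpha\log n$, $\log\mathcal T=(1-\alpha)\log n$ and $\gamma^{-2}=\sigma^{-4}n^{2\alpha p}$. ∎

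## 5. The Le Cam Distance: Proof of Theorem 1

In this section $H>3/4$, and constants may also depend on $R$. By Theorem 2, $\mathcal I_n/\mathcal T\to I$. Hence $M_n$ converges, and $\mathcal E_n$ is well defined for large $n$. Theorem 2 also gives
$$I^\perp-I_n^\perp=\frac{\sigma^4\kappa_H}\pi\Delta^{4H-3}L^2\big(\operatorname{diag}(0,1)+o(1)\big)+O\Big(\frac{\log^2\mathcal T}{\mathcal T}\Big).\tag{16}$$

### 5.1. Matrix expansions

Let $a_h$ be the symbol at the parameter $\theta+\mathcal T^{-1/2}M_n^\top h$. Under that parameter,
$$Z_n\sim\mathcal N(0,\mathrm{Id}+S(h)),\qquad S(h)=\Psi(a_h/a-1).$$
Put
$$N_i=\mathcal T^{-1/2}\Psi\big((M_ng)_i\big),\qquad\Xi_{n,i}=\tfrac12\big(Z_n^\top N_iZ_n-\operatorname{tr}N_i\big).$$
The vector $\Xi_n$ is the central sequence of [3], and its covariance under $\mathbb P_\theta^n$ is $I_n^\perp$. Let $h_*=(R,0)^\top$.

**Lemma 6.** *Uniformly in $|h|\le R$, for $i=1,2$ and $k=2,3,4$,*
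$$\operatorname{tr}|S(h)|^k+\operatorname{tr}|N_i|^k\le C\mathcal T^{1-k/2},\qquad\|S(h)-h_1N_1-h_2N_2\|_F\le C\mathcal T^{-1/2}.$$
*Moreover, $\operatorname{tr}S(h_*)^3\ge c\mathcal T^{-1/2}$.*

*Proof.* Fix $0<\nu<\min\{2p-1,1-p\}$. Then
$$n\int u^2e^{\nu|\ell|}\rho\,dm\le C\mathcal T.\tag{17}$$
Indeed, the part $|\lambda|\le1/n$ is $O(\mathcal T^\nu)$. The rest is at most $Cn\int_0^\infty\min\{(\Delta/\lambda)^\nu,(\Delta/\lambda)^{2p-\nu}\}\,d\lambda\le C\mathcal T$.

Write $a_h/a-1=u(e^y-1)$, where $y$ is the increment of $\log(\gamma f_H)$ between the two parameters. By (13) and (14), the gradient of $\log(\gamma f_H)$ in $\theta$ is $O(1+|\ell|)$ and its Hessian is bounded. Taylor's formula gives, for large $n$,
$$|g|\le Cue^{\nu|\ell|/4},\qquad\big|a_h/a-1-\mathcal T^{-1/2}h^\top M_ng\big|\le C\mathcal T^{-1}ue^{\nu|\ell|/4}.$$
The upper bounds now follow from (10), (17) and $u\le1$.

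The direction $h_*$ changes only $\sigma$, so
$$S(h_*)=\big((1+R\sigma^{-1}\mathcal T^{-1/2})^2-1\big)\Psi(u),$$
and $\Psi(u)$ is positive semidefinite. Choose $k\in(1/p,2)$. By (10), $\operatorname{tr}\Psi(u)^k\le C\mathcal T$. By Theorem 2, $\operatorname{tr}\Psi(u)^2\ge c\mathcal T$. Hölder's inequality
$$\big(\operatorname{tr}\Psi(u)^2\big)^{3-k}\le\operatorname{tr}\Psi(u)^k\,\big(\operatorname{tr}\Psi(u)^3\big)^{2-k}$$
then gives $\operatorname{tr}\Psi(u)^3\ge c\mathcal T$. ∎

Write $S=S(h)$. By Lemma 6,
$$\|S\|_{\rm op}\le C\mathcal T^{-1/4},\qquad\operatorname{tr}S^2=2h^\top I_n^\perp h+O(\mathcal T^{-1/2}).\tag{18}$$
The log-likelihood ratio is
$$\Lambda_n(h)=\tfrac12Z_n^\top S(\mathrm{Id}+S)^{-1}Z_n-\tfrac12\log\det(\mathrm{Id}+S).$$
Under $\mathbb P_\theta^n$ its mean is $-\frac14\operatorname{tr}S^2+O(\operatorname{tr}|S|^3)$. Also $\|S(\mathrm{Id}+S)^{-1}-S\|_F\le2\|S^2\|_F\le C\mathcal T^{-1/2}$. Consequently,
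$$\sup_{|h|\le R}\big\|\Lambda_n(h)-h^\top\Xi_n+\tfrac12h^\top I_n^\perp h\big\|_{L^2}\le C\mathcal T^{-1/2}.\tag{19}$$
We shall also use
$$\mathbb Ee^{2\Lambda_n(h)}=\det(\mathrm{Id}-S^2)^{-1/2}\le C.\tag{20}$$

### 5.2. A two-point lower bound

The next lemma shows that an error in the variance and a nonzero skewness cannot compensate for each other.

**Lemma 7.** *Let $S_n$ be symmetric matrices with $\operatorname{tr}S_n^2\to2v>0$ and $\operatorname{tr}S_n^4\to0$, and let $v_n\to v$. Let $d_n$ be the Le Cam distance between the pairs*
$$\big(\mathcal N(0,\mathrm{Id}),\,\mathcal N(0,\mathrm{Id}+S_n)\big)\quad\text{and}\quad\big(\mathcal N(0,v_n),\,\mathcal N(v_n,v_n)\big).$$
*Then, for large $n$ and with $C$ depending only on $v$,*
$$|\operatorname{tr}S_n^2-2v_n|+|\operatorname{tr}S_n^3|\le C\big(d_n+\operatorname{tr}S_n^4\big).$$

*Proof.* Put $x_2=\operatorname{tr}S_n^2-2v_n$, $x_3=\operatorname{tr}S_n^3$ and $x_4=\operatorname{tr}S_n^4$. By Cauchy–Schwarz, $x_3^2\le Cx_4$. Let $\Lambda$ and $\Lambda'$ be the two log-likelihood ratios, each under the first law of its pair. Thus $\Lambda'\sim\mathcal N(-v_n/2,v_n)$.

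We start with the standard comparison of binary experiments through tests. For $c>0$,
$$\mathbb E(e^\Lambda-c)_+=\sup_\varphi\,(\mathbb E_1\varphi-c\,\mathbb E_0\varphi),$$
where $\varphi$ runs over tests. Transporting tests by Markov kernels shows that this quantity differs from $\mathbb E(e^{\Lambda'}-c)_+$ by at most $(1+c)d_n$. For $\psi\in C_c^\infty(\mathbb R)$, the function $\chi=\psi\circ\log$ satisfies $\chi(x)=\int_0^\infty\chi''(c)(x-c)_+\,dc$. Hence
$$|\mathbb E\psi(\Lambda)-\mathbb E\psi(\Lambda')|\le C_\psi d_n.\tag{21}$$

Let $\mu_j$ be the eigenvalues of $S_n$, and let $z=it$ with $t$ real. If $(1+|t|)\|S_n\|_{\rm op}\le1/2$, then $\mathbb Ee^{z\Lambda}$ is the exponential of
$$\frac12\sum_j\Big((1-z)\log(1+\mu_j)-\log\big(1+(1-z)\mu_j\big)\Big)=\frac{v_n}2z(z-1)+P(z)+O\big((1+|t|)^4x_4\big),$$
where
$$P(z)=\frac{x_2}4z(z-1)+\frac{x_3}6z(z-1)(z-2).$$
If $A$ and $A+y$ have nonpositive real parts, then $|e^{A+y}-e^A(1+y)|\le|y|^2/2$. Both characteristic functions have modulus at most one, so this inequality gives
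$$\big|\mathbb Ee^{z\Lambda}-(1+P(z))\,\mathbb Ee^{z\Lambda'}\big|\le C(1+|t|)^8(x_2^2+x_4).$$
For the remaining $t$, the left side is bounded and $(1+|t|)^4x_4\ge1/16$. So the inequality holds for all real $t$. By Fourier inversion,
$$\begin{aligned}\mathbb E\psi(\Lambda)-\mathbb E\psi(\Lambda')={}&\frac{x_2}4\,\mathbb E(\psi''-\psi')(\Lambda')\\&+\frac{x_3}6\,\mathbb E(\psi'''-3\psi''+2\psi')(\Lambda')+O_\psi(x_2^2+x_4).\end{aligned}$$

At $v_n=v$, the two expectations on the right are linearly independent functionals of $\psi$. Indeed, their Fourier transforms are $z(z-1)$ and $z(z-1)(z-2)$ times the same nonvanishing function. Choose $\psi_1,\psi_2$ for which the resulting $2\times2$ matrix is invertible. Its inverse remains bounded for $v_n$ near $v$. By (21),
$$|x_2|+|x_3|\le C(d_n+x_2^2+x_4).$$
Since $x_2\to0$, the term $x_2^2$ can be absorbed into the left side. ∎

### 5.3. Final proof of Theorem 1

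We first show that, for any positive definite matrices $\Sigma_n\to I^\perp$,
$$D_n:=d_{\rm LC}\big(\mathcal E_n,\mathcal G(\Sigma_n)\big)\asymp\varepsilon_n:=\mathcal T^{-1/2}+\|I_n^\perp-\Sigma_n\|_F.\tag{22}$$

*Lower bound.* Restricting both experiments to $\{0,h\}$ does not increase their distance. For fixed $h\ne0$, Lemma 7 applies with $S_n=S(h)$ and $v_n=h^\top\Sigma_nh$.

Taking $h=h_*$ and using Lemma 6, we get $c\mathcal T^{-1/2}\le C(D_n+\mathcal T^{-1})$. Hence
$$D_n\ge c\mathcal T^{-1/2}.\tag{23}$$
This step uses only the convergence $\Sigma_{n,11}\to I^\perp_{11}$. For any other fixed $h\neq0$ in the ball, Lemma 7, (18) and (23) give
$$|h^\top(I_n^\perp-\Sigma_n)h|\le C(D_n+\mathcal T^{-1/2})\le CD_n.$$
The choices $h=(R,0)^\top$, $(0,R)^\top$ and $(R/2,R/2)^\top$ together control the whole matrix. Thus $\varepsilon_n\le CD_n$.

*Upper bound.* We use the following result of Ledoux, Nourdin and Peccati [13, Proposition 3.1]. Suppose that a centered random vector $V$ and a random matrix $\Upsilon$ satisfy
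$$\mathbb E[V_i\chi(V)]=\sum_j\mathbb E[\Upsilon_{ij}\,\partial_j\chi(V)]$$
for all smooth test functions $\chi$. Then the quadratic Wasserstein distance from the law of $V$ to the standard normal law is at most $(\mathbb E\|\Upsilon-\mathrm{Id}\|_F^2)^{1/2}$.

By Gaussian integration by parts, $\Xi_n$ satisfies this identity with $\Upsilon_{ij}=\frac12Z_n^\top N_iN_jZ_n$. We have $\mathbb E\Upsilon=I_n^\perp$, and Lemma 6 gives
$$\operatorname{Var}\Upsilon_{ij}\le\tfrac12\|N_iN_j\|_F^2\le\tfrac12\big(\operatorname{tr}N_i^4\,\operatorname{tr}N_j^4\big)^{1/2}\le C/\mathcal T.$$
Apply the cited result to $(I_n^\perp)^{-1/2}\Xi_n$. It yields a probability space with measure $\mathbb Q$, carrying $X_n\sim\mathbb P_\theta^n$ and a standard normal vector $\zeta$, such that
$$\|\Xi_n-(I_n^\perp)^{1/2}\zeta\|_{L^2}\le C\mathcal T^{-1/2}.$$

Set $V=\Sigma_n^{1/2}\zeta$ and $\Lambda'(h)=h^\top V-\frac12h^\top\Sigma_nh$. The matrix square root is Lipschitz near $I^\perp$. So (19) gives $\|\Lambda_n(h)-\Lambda'(h)\|_{L^2}\le C\varepsilon_n$, uniformly in $|h|\le R$.

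We conclude with Le Cam's coupling argument for likelihood processes [12]. By sufficiency of $X_n$ and $V$, the experiments $(e^{\Lambda_n(h)}\mathbb Q)$ and $(e^{\Lambda'(h)}\mathbb Q)$ are equivalent to $\mathcal E_n$ and $\mathcal G(\Sigma_n)$, respectively. Using (20),
$$\begin{aligned}D_n&\le\sup_{|h|\le R}\mathbb E_{\mathbb Q}\big|e^{\Lambda_n(h)}-e^{\Lambda'(h)}\big|\\&\le\sup_{|h|\le R}\|\Lambda_n(h)-\Lambda'(h)\|_{L^2}\,\big\|e^{\Lambda_n(h)}+e^{\Lambda'(h)}\big\|_{L^2}\le C\varepsilon_n.\end{aligned}$$
This proves (22).

*Part (i).* Take $\Sigma_n=I^\perp$ in (22). The claim follows from (16), since $\kappa_H>0$ and $\mathcal T^{-1}\log^2\mathcal T=o(\mathcal T^{-1/2})$.

*Part (ii).* Taking $\Sigma_n=I_n^\perp$ in (22) gives the second relation and the upper bound on the infimum. For the lower bound, choose $\Sigma_n$ attaining the infimum to within $\mathcal T^{-1}$. By (i) and the triangle inequality, $d_{\rm LC}(\mathcal G(\Sigma_n),\mathcal G(I^\perp))\to0$.

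The total variation distance between the laws at $0$ and $h_*$ in $\mathcal G(\Sigma)$ is a continuous, strictly increasing function of $\Sigma_{11}$. Between two experiments, it differs by at most twice their Le Cam distance. Hence $\Sigma_{n,11}\to I_{11}^\perp$, and (23) applies.

*Part (iii).* At $\Delta=(n\log^4n)^{-1/(8H-5)}$, condition (1) holds and both terms in (i) have the stated order. The first term decreases in $\Delta$, and the second increases in $\Delta$ near zero. So no mesh satisfying (1) gives a smaller order. ∎

**Remark 2.** The coupling above gives $\Xi_n\Rightarrow\mathcal N(0,I^\perp)$. With (16) and (19), this proves the LAN expansion of [3, Theorem 2] for every mesh satisfying (1), without using [3, Proposition 2].

## Appendix A. Two Formulas for the Pairing

Let $\xi$ and $\eta$ be real, even, periodic and Lipschitz. Parseval's identity and $\int|1-e^{iky}|^2|1-e^{iy}|^{-2}\,m(dy)=|k|$ give the classical formula of Douglas:
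$$\sum_k|k|\hat\xi_k\hat\eta_k=\iint\frac{(\xi(x)-\xi(y))(\eta(x)-\eta(y))}{|e^{ix}-e^{iy}|^2}\,dm\,dm.\tag{A.1}$$

Next, $k\hat\xi_k=-\pi^{-1}\int_0^\pi\xi'(x)\sin(kx)\,dx$, and in $L^2([0,\pi]^2)$,
$$\sum_{k\ge1}\frac{\sin kx\,\sin ky}k=\frac12\log\left|\frac{\tan(x/2)+\tan(y/2)}{\tan(x/2)-\tan(y/2)}\right|.$$
Substituting $2\tan(x/2)=\Delta e^{-s}$ and $2\tan(y/2)=\Delta e^{-t}$, we obtain
$$\sum_k|k|\hat\xi_k\hat\eta_k=\frac12\iint_{\mathbb R^2}\beta(s-t)\,\partial_s\xi\,\partial_t\eta\,ds\,dt,\qquad\beta(s)=\frac2{\pi^2}\log\coth\frac{|s|}2.\tag{A.2}$$
The expansion $\log\coth(|s|/2)=2\sum_{k\ge1,\ k\text{ odd}}e^{-k|s|}/k$ shows that $\beta$ has total mass one and exponential tails.

## Appendix B. Why $\kappa_H$ Is Positive

The integral defining $\kappa_H$ converges at the origin by (13), and at infinity because $2p>1$. Folding it onto $[-\pi,\pi]$ gives
$$\kappa_H=\int_{-\pi}^\pi\Big(\sum_jf_H^0(\lambda+2\pi j)^2-f_H(\lambda)^2\Big)d\lambda.$$
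For $\lambda\ne0$, the weights $4\sin^2(\lambda/2)/(\lambda+2\pi j)^2$ in (2) lie in $(0,1)$ and sum to one. By Jensen's inequality, the integrand is strictly positive. Hence $\kappa_H>0$.
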